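\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}

\title{Minimax Estimation of Nonsmooth Functionals in Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, estimating the $L_1$ norm of a smooth signal is almost as hard as estimating the signal, and polynomially harder than detecting it. We show that this gap closes in sparse additive models. Once moderately many components are active, every Lipschitz integral functional can be estimated at the minimax \emph{detection} rate. For $1\le r\le2$, we determine the minimax risk of estimating the $L_r$ norm up to constants, for every dimension, sparsity, sample size and sequence of kernel eigenvalues, under two conditions on the eigenfunctions which the Fourier basis satisfies. The upper bound comes from a general fact: on any linear space of functions, the cost of a nonsmooth functional is controlled by the subexponential norm of the projection kernel at two independent points. For Sobolev components we also find the rate for every $r>2$, up to logarithmic factors in low dimension and up to constants in high dimension. Finally, we extend the main upper bound to random design regression.
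\end{abstract}

\section{Introduction}

A sparse additive model is often fitted in order to learn one number about the regression function $f$. The mean absolute effect $\int|f|$ is such a number. If $f$ is a conditional treatment effect, then $\int\max(f,0)$ is the gain from the best individualized treatment rule. Both have the form $\int g(f)$ with $g$ Lipschitz but not differentiable. We ask whether such functionals can be learned with much less data than $f$ itself.

Consider the Gaussian white noise model
\begin{equation}\label{model}
dY_x=f(x)\,dx+n^{-1/2}\,dB_x,\qquad x\in[0,1]^p,\qquad f(x)=\sum_{j\in S}f_j(x_j).
\end{equation}
The set $S$ is unknown and has at most $s$ elements. Each $f_j$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS) $\cH$.

Two problems are well understood for this class. Raskutti et al.\ \cite{RWY} studied the estimation of $f$. For Sobolev smoothness $\alpha$, the squared rate is $sn^{-2\alpha/(2\alpha+1)}+s\log(ep/s)/n$. Building on \cite{IL,GI}, Kotekal and Gao \cite{KG} found the minimax rate for detecting $f$ with a generic $\cH$, which can be polynomially smaller. They asked for the rates of estimating $L_r$ norms, recalling that in one dimension odd $r$ behaves very differently from even $r$ and from testing.

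That one-dimensional phenomenon was discovered by Lepski, Nemirovski and Spokoiny \cite{LNS}. The $L_2$ norm can be estimated at the detection rate, whereas for the $L_1$ norm no estimator beats the plug-in rate by more than a logarithmic factor. Following Cai and Low \cite{CL}, Han, Jiao and Mukherjee \cite{HJM} obtained the exact squared rate $(n\log n)^{-2\alpha/(2\alpha+1)}$ on Besov balls. Collier, Comminges and Tsybakov \cite{CCT17,CCT20} treated the $\ell_r$ norms of a sparse vector. In these works the functional is essentially a sum of terms, each depending on a separate part of the data. The integral $\int|\sum_jf_j(x_j)|\,dx$ has no such structure. Related work on linear models shows that the explained variance \cite{KV} and, for Gaussian covariates, the optimal policy value \cite{KBV} can be estimated with fewer samples than coefficients; see \cite{Lee} for other covariate laws. In the Gaussian case $\int g(f)$ depends only on $\|f\|_2$, which is false in (\ref{model}).

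Our first contribution is the minimax rate for estimating $\|f\|_r$, $1\le r\le 2$, for all $p,s,n$ and all eigenvalue sequences. For $r<2$ it is the detection rate of \cite{KG} plus a new term. The new term is dominated by the detection rate as soon as $s^2\wedge p$ exceeds the truncation order used for detection. From that point on, estimating any Lipschitz functional is no harder than testing whether $f=0$.

Our second contribution is the bound behind this result, Theorem \ref{thm:subspace}, which does not use additivity or smoothness. Let $K$ be the projection kernel of a space of functions, and let $U,U'$ be independent design points. The squared error of estimating a function in the space is $EK(U,U)/n$, and the squared detection radius is of order $\|K(U,U')\|_{2}/n$. We show that Lipschitz functionals and $L_r$ norms cost at most the subexponential norm of $K(U,U')$ divided by $n$, up to a constant.

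Finally, we treat all $r>2$ for Sobolev components, and we carry the upper bound for Lipschitz functionals and $r\le2$ over to random design regression.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants depend only on $r$, on the constant $B$ below and, in examples, on the fixed parameters of the example. We put $[p]=\{1,\dots,p\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The Euclidean norm is $|\cdot|$, and $\hat v(\xi)=\int v(x)e^{-i\xi x}dx$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $d_{TV}\le H$.

\subsection{Setup}

\subsubsection{Parameter space}
As in \cite{KG}, the functions in $\cH$ integrate to zero over $[0,1]$. The eigenfunctions $\psi_k$ are orthonormal in $L_2$, the eigenvalues satisfy $1=\mu_1\ge\mu_2\ge\dots\to0$, and $\|\sum_k\theta_k\psi_k\|_\cH^2=\sum_k\theta_k^2/\mu_k$. Let
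\[
\cF_s=\Big\{\sum_{j\in S}f_j(x_j):\ S\subset[p],\ |S|\le s,\ \|f_j\|_\cH\le1\Big\}.
\]
The independent variables $X_{k,j}\sim N(\langle f_j,\psi_k\rangle,1/n)$ are sufficient. An $L_r$ norm depends on the eigenfunctions as well as on the coefficients, so some conditions on them are needed. Fix $B\ge1$.

\begin{assumption}\label{A1}
If $\mu_\nu>0$, then $\sup_x\sum_{k\le\nu}\psi_k(x)^2\le B\nu$.
\end{assumption}

\begin{assumption}\label{A2}
If $\nu\ge B$ and $\mu_\nu>0$, then there are $\beta_1,\dots,\beta_\nu\in\cH$ such that, for all $\theta\in\R^\nu$,
\[
\sup_x\sum_k|\beta_k(x)|^{1/2}\le B,\qquad \sum_k\|\beta_k\|_2^2\ge\frac1B,\qquad
\Big\|\sum_k\theta_k\beta_k\Big\|_2^2+\mu_\nu\Big\|\sum_k\theta_k\beta_k\Big\|_\cH^2\le\frac{B|\theta|^2}{\nu}.
\]
\end{assumption}

Assumption \ref{A2} says that $\cH$ contains bumps of width $1/\nu$. It is used only for lower bounds.

Both assumptions hold, whatever the eigenvalues, for the Fourier basis $\psi_{2l-1}=\sqrt2\cos(2\pi l\,\cdot)$, $\psi_{2l}=\sqrt2\sin(2\pi l\,\cdot)$. The first is clear. For the second, take a nonzero smooth $\chi$ supported in $(0,1/2)$, and put $\beta(x)=\nu^{-1}\sum_l\chi(l/\nu)\cos(2\pi lx)$ and $\beta_k=\beta(\cdot-k/\nu)$. Then $\|\beta\|_2^2\asymp1/\nu$, and Poisson summation gives $|\beta(x)|\lesssim(1+\nu\,\mathrm{dist}(x,\mathbb Z))^{-4}$. The last condition follows from $(\sum\theta_k\beta_k)^2\le\sum|\beta_k|\cdot\sum\theta_k^2|\beta_k|$ and $\beta_k\in\spn(\psi_1,\dots,\psi_\nu)$.

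\subsubsection{Problem}
For $1\le r<\infty$, we seek the order of
\[
\cR_r=\inf_{\widehat N}\sup_{f\in\cF_s}\Big(E_f\big|\widehat N-\|f\|_r\big|^2\Big)^{1/2}.
\]

\section{Minimax rates}

\subsection{Two naive guesses}
Take Sobolev components and $r=1$, and ignore logarithms. The univariate theory suggests that the plug-in rate $sn^{-2\alpha/(2\alpha+1)}$ for $\cR_1^2$ cannot be improved. The central limit theorem suggests a different answer. A sum of many small independent components is nearly Gaussian, so it matters only through its $L_2$ norm. One would then pay the detection rate, plus $n^{-2\alpha/(2\alpha+1)}$ for a single dominant component.

Both guesses are wrong. The second overlooks components which each live on a fraction $1/s$ of the interval. Their sum is close to a compound Poisson variable, and they contribute $s^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}$. This term grows more slowly in $s$ than the squared detection rate, which eventually overtakes it.

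\subsection{Preliminaries}
Put $\ell=\log(1+p/s^2)$ and $m=s^2\wedge p$. Define
\begin{align}
\eps^2&=\max_{\nu\ge1}\Big\{s\mu_\nu\wedge\frac{D_\nu}{n}\Big\},&
D_\nu&=s\ell+s\sqrt{\nu\ell},\label{def:eps}\\
\rho^2&=\max_{\nu\ge1}\Big\{s\mu_\nu\wedge\frac{\nu}{nL_\nu}\Big\},&
L_\nu&=\Big\{\log\Big(e+\frac\nu p\Big)+\Big(\frac{\nu}{s^2}\Big)^{1/3}\Big\}\wedge\log\Big(e+\frac\nu s\Big).\label{def:rho}
\end{align}
Up to constants, $\eps$ is the minimax separation rate of \cite{KG}. The quantity $\rho$ is the price of nonsmoothness. Since $\ell\gtrsim1\wedge(p/s^2)$, we have
\begin{equation}\label{eq:Dm}
\sqrt{m\nu}\lesssim D_\nu.
\end{equation}
Let $\nu_\cH$ be the truncation order of \cite{KG}, the least $\nu$ with $\mu_\nu\le\sqrt{\nu\ell}/n$. Then
\begin{equation}\label{eq:collapse}
\nu_\cH\lesssim m\quad\text{implies}\quad\rho\lesssim\eps.
\end{equation}
Indeed, $s\mu_\nu\le s\mu_{\nu_\cH}\le\eps^2$ for $\nu\ge\nu_\cH$, while (\ref{eq:Dm}) gives $\nu\lesssim D_\nu$ for $\nu<\nu_\cH$.

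\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $1\le s\le p$ and $r\ge1$. Under Assumption \ref{A1}, $\cR_r\gtrsim\eps$. If Assumption \ref{A2} also holds and $r$ is not an even integer, then $\cR_r\gtrsim\eps+\rho$.
\end{theorem}

The proof scatters about $\nu$ bumps over about $s$ components. Their heights follow one of two laws which have different $r$th absolute moments but are nearly identical after Gaussian noise is added. Pairs of this kind are built by moment matching in \cite{LNS,CL,HJM,CCT20}. We use an oscillating perturbation, as in lower bounds for deconvolution \cite{Fan}, and give it Gaussian tails. The light tails keep the active components hidden among the inactive ones, which is where the cube root in (\ref{def:rho}) comes from.

\subsection{Upper bound}

\subsubsection{Functionals on a linear space}
Let $P$ be any probability measure. Let $V\ne\{0\}$ be a space of bounded functions with $L_2(P)$-orthonormal basis $e_1,\dots,e_d$. With $U,U'$ independent draws from $P$, define
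\[
K_V(x,y)=\sum_{a=1}^de_a(x)e_a(y),\qquad
\kappa(V)=\inf\big\{\kappa>0:\ Ee^{|K_V(U,U')|/\kappa}\le3\big\}.
\]

\begin{theorem}\label{thm:subspace}
Suppose $Z\sim N(\theta,\sigma^2I_d)$ is observed, and let $f_\theta=f_0+\sum_a\theta_ae_a$ for a known bounded function $f_0$. Let $F(\theta)$ be either $\int g(f_\theta)\,dP$ for a $1$-Lipschitz function $g$, or $\|f_\theta\|_{L_r(P)}$ for some $r\ge1$. There is an estimator with
\[
\sup_{\theta\in\R^d}E|\widehat F-F(\theta)|^2\lesssim\sigma^2\kappa(V).
\]
For the $L_r$ norm with $r$ an even integer, $\kappa(V)$ can be replaced by $\|K_V\|_{L_r(P\otimes P)}$.
\end{theorem}

The estimator replaces $g$ by a band-limited approximation and estimates the resulting functional without bias. This follows \cite{LNS}, and the unbiased estimator is classical \cite{Kol,INK}. What is new is the variance bound. For a histogram with $d$ equal cells, $\kappa(V)\asymp d/\log(ed)$, which recovers the familiar logarithmic gain. For an additive space the gain is much larger, because $K_V(U,U')$ is a sum of independent centered terms.

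\begin{lemma}\label{lem:orlicz}
Let $V=\spn\{\psi_k(x_j):k\le\nu,\ j\in J\}$ with $\mu_\nu>0$, and let $P$ be uniform. Under Assumption \ref{A1},
\[
\kappa(V)\lesssim\Lambda(|J|),\qquad\text{where }\ \Lambda(t)=\sqrt{\nu t}+\frac{\nu}{\log(e+\nu/t)}.
\]
\end{lemma}

For $|J|\ge\nu$ this gives $\kappa(V)\lesssim\sqrt{\dim V}$, the order of the $\chi^2$ testing threshold.

\subsubsection{Screening}
We first select a set $J$ by thresholding $\chi^2$ statistics, and then apply Theorem \ref{thm:subspace}. The support does not have to be recovered. The selected set may contain about $s^2\wedge p$ inactive coordinates.

\begin{theorem}\label{thm:upper}
Let $1\le s\le p$ and suppose Assumption \ref{A1} holds. Let $F(f)$ be either $\int g(f)$ for a $1$-Lipschitz function $g$, or $\|f\|_r$ with $1\le r\le2$. There is an estimator with
\[
\sup_{f\in\cF_s}E_f|\widehat F-F(f)|^2\lesssim\eps^2+\rho^2.
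\]
For $F(f)=\|f\|_2$, the term $\rho^2$ can be dropped.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper}, together with (\ref{eq:collapse}), give our main result.

\begin{corollary}\label{cor:main}
Under Assumptions \ref{A1} and \ref{A2}, for all $1\le s\le p$ and $n\ge1$,
\[
\cR_2\asymp\eps\qquad\text{and}\qquad\cR_r\asymp\eps+\rho\quad(1\le r<2).
\]
If $\nu_\cH\lesssim s^2\wedge p$, then Assumption \ref{A1} alone gives $\cR_r\asymp\eps$ for $1\le r\le2$, and $\int g(f)$ can be estimated with error $O(\eps)$ for every $1$-Lipschitz $g$.
\end{corollary}

\subsection{Special cases}
In these examples the eigenfunctions are the Fourier basis and $1\le r<2$.

\subsubsection{Sobolev}
Let $\mu_k\asymp k^{-2\alpha}$. If $s\le p^{1/2-\delta}$ for a fixed $\delta>0$ and $\log p\asymp\log n$, then
\[
\cR_r^2\asymp s^{\frac1{2\alpha+1}}(n\log n)^{-\frac{2\alpha}{2\alpha+1}}+s\Big(\frac{n}{\sqrt{\log n}}\Big)^{-\frac{4\alpha}{4\alpha+1}}.
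\]
The cube root in $L_\nu$ plays no role here, since $(\nu s)^{2/3}\le D_\nu+\nu/\ell$. The second term is the squared detection rate. It dominates once $s\gtrsim n^{1/(4\alpha+1)}$, which for $\alpha=2$ means $s\gtrsim n^{1/9}$.

If $s=p$, then
\[
\cR_r^2\asymp
\begin{cases}
p^{\frac1{2\alpha+1}}\big(n\log(e+n^{1/(2\alpha)}/p)\big)^{-\frac{2\alpha}{2\alpha+1}}&\text{if }p\le n^{1/(2\alpha)},\\[2pt]
p\,(n\sqrt p)^{-\frac{4\alpha}{4\alpha+1}}&\text{if }p>n^{1/(2\alpha)}.
\end{cases}
\]
Consistent estimation of $f$ requires $p=o(n^{2\alpha/(2\alpha+1)})$. Its $L_1$ norm can be estimated consistently if and only if $p=o(n^{4\alpha/(2\alpha+1)})$, the square of that threshold.

\subsubsection{Finite dimension}
If $\cH$ has dimension $d$, then $\cR_r\asymp\eps$ whenever $d\lesssim s^2\wedge p$. For bounded $d$, nonsmoothness never affects the rate.

\subsubsection{Exponential decay}
If $\mu_k\asymp e^{-ck^\gamma}$ and $\log p\lesssim\log n$, then $\nu_\cH\lesssim\log^{1/\gamma}n$. Hence $\cR_r\asymp\eps$ once $s^2\wedge p\gtrsim\log^{1/\gamma}n$.

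\section{Higher order norms}
For $r>2$, a few narrow spikes can carry a large $L_r$ norm and still be undetectable. We quantify this for Sobolev components. Put
\[
\nu_*=\Big(\frac{ns}{\sqrt m}\Big)^{\frac2{4\alpha+1}},\qquad\nu_\infty=n^{\frac1{2\alpha}},\qquad
z(N)=\Big(1\wedge\frac{sn}{N^{2\alpha+1}}\Big)^{1/r}\sqrt{\frac Nn}.
\]
Let $\zeta_r=z(\nu_*)+z(\nu_\infty)$ if $r$ is an even integer, and $\zeta_r=z(\nu_*)+z(\nu_\infty)+\rho$ otherwise.

\begin{theorem}\label{thm:high}
Take the Fourier basis and $\mu_k\asymp k^{-2\alpha}$ with $\alpha>1/2$. Let $2<r<\infty$ and $1\le s\le p\le n^B$, and let $n$ exceed a sufficiently large constant. Then, for a constant $C$,
\[
\eps+\zeta_r\lesssim\cR_r\lesssim\eps+\zeta_r\log^Cn.
\]
If $s\ge n^{1/(2\alpha)+\delta}$ for a fixed $\delta>0$, then $\cR_r\asymp\eps$ for every fixed $r\in[1,\infty)$.
\end{theorem}

Thus, with enough active components, odd norms, even norms and detection all have the same rate.

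\section{Random design regression}
Suppose we observe $Y_i=f(U_i)+\xi_i$ and $U_i$ for $1\le i\le n$, where the $U_i$ are independent and uniform on $[0,1]^p$. The errors are i.i.d., centered and independent of the design. Their law is unknown and satisfies $Ee^{|\xi_i|/B}\le2$.

\begin{theorem}\label{thm:reg}
Suppose Assumption \ref{A1} holds, $\sup_x\sum_k\mu_k\psi_k(x)^2\le B$ and $p\le n^B$. Then the bounds of Theorem \ref{thm:upper} hold in the regression model, uniformly over $\{f\in\cF_s:\|f\|_2\le B\}$.
\end{theorem}

The proof is direct and allows $s$ to exceed $n$. We do not claim a matching lower bound in this model.

\section{Discussion}

\subsection{Computation and testing}
The estimator needs no integration in $p$ dimensions. Let $\tilde f_j$ be the projection estimator of $f_j$ with $\nu$ terms. With $w$ and $T$ as in the proof of Theorem \ref{thm:subspace}, the estimator of $\|f\|_1$ is
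\[
\frac1\pi\int_\R\frac{1-\hat w(t/T)\,\mathrm{Re}\,\Phi(t)}{t^2}\,dt,\qquad
\Phi(t)=\prod_{j\in J}\int_0^1\exp\Big(it\tilde f_j(x)+\frac{t^2\sigma^2}2\sum_{k\le\nu}\psi_k(x)^2\Big)dx.
\]
Comparing it with a threshold tests $\|f\|_1\le u$ against $\|f\|_1\ge u+C(\eps+\rho)$, for any $u\ge0$. When $\nu_\cH\lesssim s^2\wedge p$, the separation rate of \cite{KG} therefore remains achievable when the null hypothesis is enlarged to an $L_1$ ball of any radius.

\subsection{Future directions}
Our estimators use $s$ and the eigenvalues, and we have not determined the cost of adapting to them. The logarithmic factors in Theorem \ref{thm:high} also remain open. Theorem \ref{thm:subspace} applies to dependent covariates and to models with interactions, where it reduces the upper bound on a given linear space to a concentration inequality for $K_V(U,U')$.

\section{Proofs}

\subsection{Minimax upper bounds}

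\begin{proof}[Proof of Theorem \ref{thm:subspace}]
Write $K=K_V$, $\kappa=\kappa(V)$ and $T=1/(\sigma\sqrt\kappa)$. For the $L_r$ norm put $g(x)=|x|^r$. For a Lipschitz $g$ put $r=1$. Fix an even real Schwartz function $w$ such that $\hat w$ is supported in $[-1,1]$ and equals one near zero. Let $g_T=g*Tw(T\,\cdot)$. We claim that, uniformly in $k\ge1$,
\begin{equation}\label{eq:deriv}
|g_T-g|\lesssim T^{-r},\qquad|g_T^{(k)}(x)|\lesssim T^{k-r}(1+T|x|)^{(r-k)_+}.
\end{equation}
With $q=\lceil r\rceil-1$, the function $g^{(q)}$ is H\"older on $\R$ with exponent $r-q$. The first bound follows from Taylor's formula, since $w$ has integral one and vanishing moments of positive order. For $k\le q$, use $|g^{(k)}(x)|\lesssim|x|^{r-k}$. For $k=q+1$, use the H\"older property and $\int w'=0$. For larger $k$, apply Bernstein's inequality $\|h'\|_\infty\le T\|h\|_\infty$, valid for bounded $h$ with spectrum in $[-T,T]$.

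Let $G(\theta)=\int g_T(f_\theta)\,dP$. For a multi-index $\gamma$,
\[
\partial^\gamma G(\theta)=\int g_T^{(|\gamma|)}(f_\theta)\prod_ae_a^{\gamma_a}\,dP.
\]
These derivatives grow at most geometrically in $|\gamma|$. Hence $G$ extends to an entire function, and its Taylor series can be integrated termwise against a Gaussian law. Define $\widehat G=E[G(Z+i\sigma\xi')\mid Z]$, where $\xi'\sim N(0,I_d)$ is independent of $Z$.

Write $Z=\theta+\sigma\xi$. Then $E[(\xi+i\xi')^\gamma\mid\xi]$ is the Hermite polynomial $H_\gamma(\xi)$, so
\[
\widehat G=\sum_\gamma\sigma^{|\gamma|}\,\partial^\gamma G(\theta)\,H_\gamma(\xi)/\gamma!.
\]
The $H_\gamma$ are orthogonal with squared norms $\gamma!$. Therefore $E\widehat G=G(\theta)$ and, by the multinomial theorem,
\begin{equation}\label{eq:var}
\Var\widehat G=\sum_{k\ge1}\frac{\sigma^{2k}}{k!}|\nabla^kG(\theta)|^2
=\sum_{k\ge1}\frac{\sigma^{2k}}{k!}E\Big[g_T^{(k)}(f_\theta(U))\,g_T^{(k)}(f_\theta(U'))\,K(U,U')^k\Big].
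\end{equation}
Let $N=\|f_\theta\|_r$, and recall $\sigma^2T^2=1/\kappa$. By (\ref{eq:deriv}), the terms with $k\ge r$ sum to at most $CT^{-2r}Ee^{|K|/\kappa}\lesssim T^{-2r}$. By H\"older's inequality, a term with $k<r$ is at most $CT^{-2r}(1+TN)^{2(r-k)}\|K/\kappa\|_r^k$, and $\|K/\kappa\|_r\lesssim1$. Adding the squared bias gives
\[
E\Delta^2\lesssim T^{-2r}(1+TN)^{2r-2},\qquad\Delta=\widehat G-\int g(f_\theta)\,dP.
\]
This proves the Lipschitz case. For the norm take $\widehat F=(\widehat G\vee0)^{1/r}$, so that $|\widehat F-N|\le|\Delta|^{1/r}\wedge(|\Delta|/N^{r-1})$. If $TN\le1$, use the first bound and Jensen's inequality. Otherwise use the second. In both cases $E|\widehat F-N|^2\lesssim T^{-2}$.

If $r$ is an even integer, take $g_T=g$. The series (\ref{eq:var}) stops at $k=r$, and the same argument works with $\kappa=\|K\|_r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orlicz}]
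Let $K_\nu(x,y)=\sum_{k\le\nu}\psi_k(x)\psi_k(y)$. Then $K_V(U,U')=\sum_{j\in J}K_\nu(U_j,U_j')$. The summands are independent and centered, have variance $\nu$, and are bounded by $B\nu$. Put $y=\frac12\log(1+\sqrt{\nu/|J|})$. Bennett's bound on the moment generating function gives
\[
\log Ee^{\pm yK_V/(B\nu)}\le\frac{|J|}{B^2\nu}(e^y-1-y)\le\frac{|J|}{2\nu}(e^y-1)^2\le\frac18.
\]
Since $2e^{1/8}<3$, we obtain $\kappa(V)\le B\nu/y\lesssim\Lambda(|J|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\tau^2=\eps^2+\rho^2$. If $\tau^2\ge s$, the estimator $F(0)$ suffices. Otherwise let $\nu$ be the largest index with $s\mu_\nu>\tau^2$, and write $L=L_\nu$. By (\ref{def:eps}) and (\ref{def:rho}),
\[
s\mu_{\nu+1}\le\tau^2,\qquad D_\nu+\nu/L\le n\tau^2.
\]

\emph{Screening level.} Let $a=\ell+L$ if $(\nu/s^2)^{1/3}>\log(e+\nu/p)$, and $a=\ell$ otherwise. Put $m_a=s+pe^{-a}$. We claim that
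\begin{equation}\label{eq:level}
s(\sqrt{\nu a}+a)+\Lambda(m_a)\lesssim D_\nu+\nu/L.
\end{equation}
Since $pe^{-\ell}\le m$, we have $m_a\le2m$, and so $\sqrt{\nu m_a}\lesssim D_\nu$ by (\ref{eq:Dm}). If $a=\ell$, then $L\le2\log(e+\nu/p)\lesssim\log(e+\nu/m_a)$, which proves (\ref{eq:level}). If $a=\ell+L$, then $\nu\ge s^2$ and $s^2L^3\le8\nu$. It follows that $s(\sqrt{\nu L}+L)\lesssim\nu/L$. Also $m_a\le s+\nu e^{-L}$ and $L\le\log(e+\nu/s)$, so $\log(e+\nu/m_a)\gtrsim L$. This proves (\ref{eq:level}) again.

\emph{Selection.} By adding and subtracting independent noise, create two independent copies $X',X''$ of the data, with variance $\sigma^2=2/n$. If $a<1$, let $J=[p]$. Otherwise let
\[
J=\Big\{j:\ \sigma^{-2}\sum_{k\le\nu}(X'_{k,j})^2\ge\nu+2\sqrt{\nu a}+2a\Big\}.
\]
A $\chi^2_\nu$ variable exceeds this threshold with probability at most $e^{-a}$ \cite[Lemma 1]{LM}. Thus $E|J|\lesssim m_a$ in both cases.

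Suppose $a\ge1$, and let $y_j$ be the noncentrality of the $j$th statistic. If $y_j\ge4(\sqrt{\nu a}+a)$, Chebyshev's inequality gives $P(j\notin J)\le(8\nu+16y_j)/y_j^2$. Hence $y_jP(j\notin J)\lesssim\sqrt{\nu a}+a$ for every $j$. Let $f_V$ be the projection of $f$ on $V=\spn\{\psi_k(x_j):k\le\nu,\ j\in J\}$. For either choice of $J$,
\begin{equation}\label{eq:bias}
E\|f-f_V\|_2^2\lesssim s\mu_{\nu+1}+s(\sqrt{\nu a}+a)/n\lesssim\tau^2.
\end{equation}

\emph{Estimation.} We have $|F(f)-F(f_V)|\le\|f-f_V\|_2$. Conditionally on $J$, estimate $F(f_V)$ from $X''$ by Theorem \ref{thm:subspace}, or by $F(0)$ if $J$ is empty. By Lemma \ref{lem:orlicz}, the mean squared error is $\lesssim E\Lambda(|J|)/n$. The function $\Lambda$ is increasing, and $\Lambda(ut)\le u\Lambda(t)$ for $u\ge1$. Therefore $E\Lambda(|J|)\le\Lambda(m_a)(1+E|J|/m_a)\lesssim n\tau^2$.

For $r=2$, take $\tau=\eps$ and $a=\ell$, and use $E\|K_V\|_2=E\sqrt{\nu|J|}\lesssim D_\nu$.
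\end{proof}

\subsection{Minimax lower bounds}
Let $\Pi_0,\Pi_1$ be priors on $f$, with marginal laws $P_0,P_1$ for the data. If $F$ and $\widehat F$ take values in $[0,b]$, the triangle inequality gives
\begin{equation}\label{eq:fuzzy}
|E_{\Pi_1}F-E_{\Pi_0}F|\le2\sup_{f\in\cF_s}E_f|\widehat F-F|+b\big\{\Pi_0(\cF_s^c)+\Pi_1(\cF_s^c)+d_{TV}(P_0,P_1)\big\}.
\end{equation}
We also use two standard facts \cite{IS}. First, for a signed measure $\Pi$, the density of $\Pi*N(0,I)$ with respect to $N(0,I)$ has squared $L_2$ norm
\[
\|\Pi\|_\circ^2:=\iint e^{\langle\theta,\theta'\rangle}\,d\Pi(\theta)\,d\Pi(\theta').
\]
Second, independent uniform $s$-subsets $S,S'$ of $[p]$ satisfy
\begin{equation}\label{eq:hyper}
Eu^{|S\cap S'|}\le\big(1+(u-1)s/p\big)^s\qquad(u\ge1).
\end{equation}

\begin{lemma}\label{lem:priors}
Suppose $r\ge1$ is not an even integer. For all sufficiently large $T$, there are symmetric probability measures $\pi_0,\pi_1$ on $\R$ such that
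\begin{enumerate}
\item[(a)] $\int(1+|T\theta|)^qe^{\theta^2}d\pi_i\le C_q$ for every $q>0$;
\item[(b)] $\big|\int|T\theta|^r\,d(\pi_1-\pi_0)\big|\gtrsim1$;
\item[(c)] $\|\pi_1-\pi_0\|_\circ^2\lesssim e^{-T^2/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero even real Schwartz function $v$ with $\int|v|\le1$, such that $\hat v\ge0$ is supported in $\{1\le|\xi|\le2\}$. Let $\Delta(d\theta)=Tv(T\theta)e^{-\theta^2}d\theta$. Take $\pi_1,\pi_0$ to be the positive and negative parts of $\Delta$, completed to probability measures by atoms at zero. Then (a) is immediate.

As $T\to\infty$, the integral in (b) converges to
\[
\int|x|^rv(x)\,dx=-\frac{\Gamma(r+1)\sin(\pi r/2)}{\pi}\int\frac{\hat v(\xi)}{|\xi|^{r+1}}\,d\xi\ne0.
\]
For (c), note that $\|\Pi\|_\circ^2=\sum_{k\ge0}(\int\theta^kd\Pi)^2/k!$. Hence $\|\pi_1-\pi_0\|_\circ\le\|\Delta\|_\circ$. Fourier inversion and a Gaussian integral give
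\[
\|\Delta\|_\circ^2=\frac{T^2}{2\pi\sqrt3}\iint\hat v(\xi)\hat v(\xi')\,e^{-T^2(\xi^2+\xi\xi'+\xi'^2)/3}\,d\xi\,d\xi'\lesssim T^2e^{-T^2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\nu$ with $\mu_\nu>0$.

\medskip\noindent\emph{Step 1: the detection term.} We use the prior of \cite{KG}. Choose $S$ uniformly among sets of size $s$. For $j\in S$ and $k\le\nu$, give $\psi_k(x_j)$ the coefficient $\pm b$ with independent signs, where
\[
\nu b^2=c\big\{\mu_\nu\wedge(\ell\vee\sqrt{\nu\ell})/n\big\},\qquad 0<c<1.
\]
Then $f\in\cF_s$ and $\cosh(nb^2)^\nu\le e^{c\ell}\le1+cp/s^2$. By (\ref{eq:hyper}), the $\chi^2$ divergence from the law under $f=0$ is at most $e^c-1$.

Put $t^2=s\nu b^2=\|f\|_2^2$. Assumption \ref{A1} gives $E\int f^4\le3Bt^4$, so $E\|f\|_1\ge t/\sqrt{3B}$ by H\"older's inequality. Apply (\ref{eq:fuzzy}) to $F=\|f\|_r\wedge t$, which is at least $\|f\|_1$ under this prior. For small $c$ we get $\cR_r\gtrsim t$. Maximizing over $\nu$ proves $\cR_r\gtrsim\eps$.

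Now suppose that $r$ is not an even integer, and write $L=L_\nu$. It remains to prove $\cR_r^2\gtrsim s\mu_\nu\wedge\nu/(nL)$. If $L$ is at most a constant $L_0$, then $\nu\lesssim m$. In that case $\nu\lesssim D_\nu$ by (\ref{eq:Dm}), and Step 1 suffices. We therefore assume $L>L_0$, where $L_0$ will be chosen last. This also ensures $\nu\ge B$.

\medskip\noindent\emph{Step 2: the priors.} Let $0<\lambda\le1/2$ be a small constant, and let $C_1,C_2$ be large constants not depending on $\lambda$. Until Step 5, implicit constants do not depend on $\lambda$. Put
\[
T^2=C_1L,\qquad Q=\nu/s,\qquad\eta=\lambda^2s/p,\qquad\delta=e^{-Q/T^2}.
\]
Since $L\le\log(e+Q)$, we have $\delta\le Q^{-2}$ and $1/Q\le2e^{-L}$ when $L_0$ is large.

For $i\in\{0,1\}$, draw independently $J_j\sim\mathrm{Bernoulli}(\eta)$, $I_{k,j}\sim\mathrm{Bernoulli}(\lambda/s)$ and $\vartheta_{k,j}\sim\pi_i$, for $j\le p$ and $k\le\nu$. Let $\theta_{k,j}=I_{k,j}\vartheta_{k,j}$, and call its law $\omega_i$. Write $\theta_j=(\theta_{k,j})_{k\le\nu}$. Let $\mathcal B_j$ be the event $|\theta_j|^2>C_2Q/T^2$, and put $\theta_j^*=J_j\theta_j1_{\mathcal B_j^c}$. The prior $\Pi_i$ is the law of
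\[
f(x)=t\sum_{j,k}\theta_{k,j}^*\beta_k(x_j),\qquad t^2=\frac{sT^2\mu_\nu}{BC_2}\wedge\frac{\nu}{Bn}.
\]
By Assumption \ref{A2}, every component has $\cH$-norm at most one. Hence
\begin{equation}\label{eq:outside}
\Pi_i(\cF_s^c)\le\binom p{s+1}\eta^{s+1}\le(e\lambda^2)^{s+1}\lesssim\lambda^4.
\end{equation}
The same assumption shows that $\theta_j^*\mapsto\sqrt nf_j$ is a linear contraction into $L_2$. The data can therefore be generated from independent vectors $N(\theta_j^*,I_\nu)$, and it is enough to bound distances for these vectors.

By Lemma \ref{lem:priors}(a), $\int e^{\theta^2/2}d\omega_i\le1+C/(sT^2)$. We will use
\begin{equation}\label{eq:tilt}
1_{\mathcal B_j}\le e^{-C_2Q/(2T^2)}\prod_ke^{\theta_{k,j}^2/2}.
\end{equation}
For large $C_2$, the right side has expectation at most $\delta$.

\medskip\noindent\emph{Step 3: the priors are indistinguishable.} The inequality $\cosh(\theta\theta')-1\le\theta^2\theta'^2e^{(\theta^2+\theta'^2)/2}$ and Lemma \ref{lem:priors}(a) give
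\begin{equation}\label{eq:cosh}
y_i:=\iint e^{(\theta^2+\theta'^2)/2}\big(\cosh(\theta\theta')-1\big)\,d\omega_i\,d\omega_i\lesssim\frac1{s^2T^4}.
\end{equation}
Let $1+u_i$ be the density of $\omega_i*N(0,1)$ with respect to $N(0,1)$. In the Gaussian $L_2$ space, $u_i$ is orthogonal to constants, $\|u_i\|^2\le y:=y_0\vee y_1$, and $\|u_1-u_0\|^2\lesssim s^{-2}e^{-T^2/4}$. Expanding the product densities into orthogonal terms and telescoping,
\begin{align}
\|\omega_1^{\otimes\nu}-\omega_0^{\otimes\nu}\|_\circ^2
&=\sum_{k=1}^\nu\binom\nu k\|u_1^{\otimes k}-u_0^{\otimes k}\|^2
\le\|u_1-u_0\|^2\sum_{k\ge1}\frac{\nu^kk^2y^{k-1}}{k!}\nonumber\\
&\le\nu\|u_1-u_0\|^2e^{2\nu y}\lesssim\frac{\nu}{s^2}\exp\Big(-\frac{T^2}4+\frac{C\nu}{s^2T^4}\Big).\label{eq:product}
\end{align}
Let $\Omega_i$ be the law of $\theta_11_{\mathcal B_1^c}$. With primes denoting an independent copy, sign symmetry gives
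\[
\|\Omega_i-\omega_i^{\otimes\nu}\|_\circ^2=E\Big[1_{\mathcal B_1}1_{\mathcal B_1'}\Big(\prod_k\cosh(\theta_{k,1}\theta'_{k,1})-1\Big)\Big].
\]
Put $x_i=(\int e^{\theta^2/2}d\omega_i)^2$, so that $x_i+y_i\le1+C/(sT^2)$. By (\ref{eq:tilt}) and (\ref{eq:cosh}), for large $C_2$,
\begin{equation}\label{eq:trunc}
\|\Omega_i-\omega_i^{\otimes\nu}\|_\circ^2\le e^{-C_2Q/T^2}\big\{(x_i+y_i)^\nu-x_i^\nu\big\}\le\nu y_ie^{(C-C_2)Q/T^2}\lesssim\frac{\nu\delta}{s^2}.
\end{equation}

The $p$ observed vectors are independent, each with law $(1-\eta)N(0,I)+\eta\,\Omega_i*N(0,I)$. We bound the Hellinger distance in two ways. Both mixtures are at least $\frac12N(0,I)$, so (\ref{eq:product}) and (\ref{eq:trunc}) give
\begin{equation}\label{eq:hidden}
H^2(P_0,P_1)\le p\eta^2\|\Omega_1-\Omega_0\|_\circ^2\lesssim\frac\nu p\exp\Big(-\frac{T^2}4+\frac{C\nu}{s^2T^4}\Big)+Q\delta.
\end{equation}
Alternatively, use the joint convexity of $H^2$, together with $P(\mathcal B_1)\le\delta$ and $1+u_i\ge1/2$. This gives
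\begin{equation}\label{eq:revealed}
H^2(P_0,P_1)\lesssim p\eta\big(\nu\|u_1-u_0\|^2+\delta\big)\lesssim Qe^{-T^2/4}+s\delta.
\end{equation}
If $\nu\ge s^2$ and $L=\log(e+Q)$, we use (\ref{eq:revealed}), noting that $s\le Q\le e^L$. In every other case $\log(e+\nu/p)+(\nu/s^2)^{1/3}\le2L$. Then $\nu/p\le e^{2L}$ and $\nu/s^2\le8L^3$, and we use (\ref{eq:hidden}). For large $C_1$, both cases yield
\begin{equation}\label{eq:close}
H^2(P_0,P_1)\lesssim e^{-L}.
\end{equation}

\medskip\noindent\emph{Step 4: the norms are separated.} Fix $x\in[0,1]^p$. For $a=(k,j)$ let $z_a=J_jT\theta_{k,j}\beta_k(x_j)$. Put $A_j=\sum_k|T\theta_{k,j}\beta_k(x_j)|$ and $A=\sum_jJ_jA_j=\sum_a|z_a|$.

If independent nonnegative variables satisfy $\sum_aEW_a^l\le u$ for $l=1,\dots,q$, then expanding the power gives $E(\sum_aW_a)^q\le C_q(u+u^q)$. Applying this twice shows that, for every fixed $q\ge1$,
\begin{equation}\label{eq:moments}
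EA_j^q\lesssim\lambda/s,\qquad EA^q\lesssim\lambda^3.
\end{equation}
By Lemma \ref{lem:priors}(a), the first bound still holds when $\omega_i$ is tilted by $e^{\theta^2/2}$. Thus (\ref{eq:tilt}) gives $E[A_j^q1_{\mathcal B_j}]\lesssim\delta/s$. By independence across $j$,
\begin{equation}\label{eq:delete}
E\Big|\,|Tf(x)/t|^r-\big|\textstyle\sum_az_a\big|^r\Big|\le rE\Big[A^{r-1}\sum_jJ_jA_j1_{\mathcal B_j}\Big]\lesssim\delta.
\end{equation}

Let $R$ be the sum of all the $|z_a|$ except one largest. Comparing with the $r$th power of that largest term gives
\[
\Big|\,\big|\textstyle\sum_az_a\big|^r-\sum_a|z_a|^r\Big|\le(r+1)A^{r-1}R\le(r+1)A^{r-1}\sum_{a\ne a'}|z_az_{a'}|^{1/2}.
\]
For distinct $a=(k,j)$ and $a'=(k',j')$, consider the event $J_jI_{k,j}=J_{j'}I_{k',j'}=1$. Its probability is $\eta(\lambda/s)^2$ if $j=j'$, and $(\eta\lambda/s)^2$ otherwise. Given this event, $A$, $T\vartheta_a$ and $T\vartheta_{a'}$ have bounded moments of every fixed order, by (\ref{eq:moments}) and Lemma \ref{lem:priors}(a). Since $\sum_k|\beta_k|^{1/2}\le B$, the right side of the last display has expectation
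\[
\lesssim p\eta(\lambda/s)^2+(p\eta\lambda/s)^2\lesssim\lambda^4.
\]
Let $N=T\|f\|_r/t$. Integrating over $x$ and using (\ref{eq:delete}), we obtain
\[
E_{\Pi_i}N^r=\lambda^3\Big(\sum_k\|\beta_k\|_r^r\Big)\int|T\theta|^r\,d\pi_i+O(\lambda^4+\delta).
\]
Assumption \ref{A2} gives $\sum_k\|\beta_k\|_r^r\gtrsim1$. For $r\le2$ this follows from $|\beta_k|\le B^2$. For $r>2$ it follows from H\"older's inequality between the exponents $1/2$ and $r$.

\medskip\noindent\emph{Step 5: conclusion.} Let $F=(N\wedge M)^r$ for a constant $M\ge1$. By (\ref{eq:moments}), $E(N^r-F)\le M^{-r}EN^{2r}\lesssim\lambda^3M^{-r}$. Lemma \ref{lem:priors}(b) therefore gives
\[
|E_{\Pi_1}F-E_{\Pi_0}F|\ge c\lambda^3-C(\lambda^3M^{-r}+\lambda^4+\delta).
\]
By (\ref{eq:fuzzy}), (\ref{eq:outside}) and (\ref{eq:close}), the left side is at most
\[
2rM^{r-1}(T/t)\,\cR_r+CM^r(\lambda^4+e^{-L/2}).
\]
Choose $M$ large, then $\lambda$ small, and then $L_0$ large. We get $\cR_r^2\gtrsim t^2/T^2\asymp s\mu_\nu\wedge\nu/(nL)$, as required.
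\end{proof}

\subsection{Higher order norms}
We use Rosenthal's inequality \cite{Ros}. For independent centered $W_j$ and $r\ge2$,
\[
\Big\|\sum_jW_j\Big\|_r\asymp\Big(\sum_j\|W_j\|_2^2\Big)^{1/2}+\Big(\sum_j\|W_j\|_r^r\Big)^{1/r}.
\]

\begin{proof}[Proof of Theorem \ref{thm:high}]
We have $\sqrt{m\nu}\lesssim D_\nu\lesssim\sqrt{m\nu}\log n$ and $s\nu_*^{-2\alpha}=\sqrt{m\nu_*}/n$. Hence
\begin{equation}\label{eq:epsnu}
s\nu_*^{-2\alpha}\lesssim\eps^2\lesssim s\nu_*^{-2\alpha}\log n.
\end{equation}

\emph{Upper bound.} Create three independent copies of the data, with variance $3/n$. Use the first to construct $\tau,\nu,J,V$ as in the proof of Theorem \ref{thm:upper}, taking $\tau=\eps$ and $a=\ell$ if $r$ is even. For large $n$ we have $\tau^2<s$, and so $\tau^2\asymp s\nu^{-2\alpha}$.

The second copy is used to estimate $h=f-f_V$. Let $N_b=2^b\nu$. Split each component $h_j$ into frequency bands $h_{j,b}$, where band $0$ is $k\le\nu$ and band $b\ge1$ is $N_{b-1}<k\le N_b$. By (\ref{eq:bias}) and the Sobolev constraint,
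\[
E\sum_j\|h_{j,b}\|_2^2\lesssim sN_b^{-2\alpha}\qquad(b\ge0).
\]
For $j\in J$, band $0$ is known to vanish. For the other bands with $b=0$ or $N_b\le\nu_\infty$, form the projection estimator. Its value at each $x$ has Gaussian noise of variance $\lesssim N_b/n$. Soft-threshold this value at $t_b=C\sqrt{N_b\log n/n}$. The error at $x$ is at most
\[
\big(|h_{j,b}(x)|\wedge2t_b\big)+(|\text{noise}|-t_b)_+.
\]
For large $C$, the last terms contribute $O(n^{-1/2})=O(\eps)$ in total, because $p$ and $\nu$ are at most polynomial in $n$. Estimate the remaining bands by zero. They satisfy $\|h_{j,b}\|_\infty\lesssim N_b^{1/2-\alpha}$.

Center each estimated component, and call the sum $\hat h$. Put
\[
y(N)=(sN^{-2\alpha})^{1/r}(N/n)^{1/2-1/r}.
\]
Apply Rosenthal's inequality within each band, with $\|u\|_r^r\le\|u\|_2^2\|u\|_\infty^{r-2}$, and then sum over bands. The $L_2$ terms sum to $O(\tau)$. Each of the $O(\log n)$ thresholded bands has $L_r$ term $\lesssim y(N_b)\sqrt{\log n}$, and $y$ is monotone. The remaining $L_r$ terms decrease geometrically and sum to $O(y(\nu\vee\nu_\infty))$. Thus
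\begin{equation}\label{eq:resid}
\big(E\|h-\hat h\|_r^2\big)^{1/2}\lesssim\tau+\{y(\nu)+y(\nu\vee\nu_\infty)\}\log^{3/2}n.
\end{equation}

Use the third copy to estimate $\|f_V+\hat h\|_r$ by Theorem \ref{thm:subspace}, with $f_0=\hat h$. If $r$ is not even, the error is $O(\tau)$ as before. If $r$ is even, Rosenthal's inequality gives $\|K_V\|_r\lesssim\sqrt{|J|\nu}+(|J|\nu)^{1/r}\nu^{1-2/r}$. Since $E|J|\lesssim m$ and $\sqrt{m\nu}\lesssim n\tau^2$, the error is $O(\tau+y(\nu))$. In both cases the right side of (\ref{eq:resid}) bounds $\cR_r$.

Let $N\ge\nu$. If $sn\le N^{2\alpha+1}$, then $y(N)=z(N)$. Otherwise $z(N)=\sqrt{N/n}$, and Young's inequality gives $y(N)\log^{3/2}n\lesssim\tau+z(N)\log^Cn$. It remains to bound $z(\nu)$. For even $r$, (\ref{eq:epsnu}) shows that $\nu$ and $\nu_*$ agree up to a power of $\log n$, and hence so do $z(\nu)$ and $z(\nu_*)$. For other $r$, $z(\nu)^2\le\nu/n\le L_\nu\rho^2\lesssim\rho^2\log n$.

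\emph{Lower bound.} By Theorem \ref{thm:lower}, only $z(\nu_*)$ and $z(\nu_\infty)$ need attention. We claim that
\begin{equation}\label{eq:spikes}
\cR_r\gtrsim(sQ/N)^{1/r}\sqrt{N/n}
\end{equation}
for all integers $1\le Q\le N$ with $sQ\lesssim\sqrt{mN}$ and $Q\lesssim nN^{-2\alpha}$.

Fix a smooth $\beta$ supported in $(0,1)$ with $\int\beta=0$ and $\int\beta^2=1$. Choose $s$ components uniformly. In each, choose $Q$ indices $k\in[N]$ uniformly, and add the bumps $\pm c\sqrt{N/n}\,\beta(Nx-k+1)$ with independent signs. Interpolating between $L_2$ and a Sobolev space of integer order gives $\|f_j\|_\cH^2\lesssim c^2QN^{2\alpha}/n$. So $f\in\cF_s$ for small $c$. By Rosenthal's inequality, $\|f\|_r\gtrsim c(sQ/N)^{1/r}\sqrt{N/n}$. Apply (\ref{eq:hyper}) first to the bumps and then to the components, noting that $Q^2/N\lesssim1$. The $\chi^2$ divergence from the law under $f=0$ is at most $\exp(Cc^4s^2Q^2/(pN))-1\lesssim c^4$. For small $c$, (\ref{eq:fuzzy}) proves (\ref{eq:spikes}).

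If $\nu_*<m$, then $z(\nu_*)^2\le\sqrt{m\nu_*}/n\lesssim\eps^2$. Otherwise apply (\ref{eq:spikes}) with $N=\lceil\nu_*\rceil$ and $Q=\lfloor\sqrt{m\nu_*}/s\rfloor$. For $z(\nu_\infty)$, take $N=\lceil\nu_\infty\rceil$ and $Q=1$, with $s$ replaced by $s\wedge N$.

\emph{The last assertion.} Write $s=u\nu_\infty$ with $u\ge n^\delta$. Since $m\ge s$, we have $\nu_*\le u^{1/(4\alpha+1)}\nu_\infty$. Therefore
\[
\eps^2\gtrsim u^{\frac{2\alpha+1}{4\alpha+1}}\frac{\nu_\infty}n,\qquad
z(\nu_*)^2+z(\nu_\infty)^2+\rho^2\lesssim u^{\frac1{2\alpha+1}}\frac{\nu_\infty}n.
\]
The first exponent of $u$ is strictly larger, which absorbs the logarithms. Corollary \ref{cor:main} covers $r\le2$.
\end{proof}

\subsection{Random design regression}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We follow the proof of Theorem \ref{thm:upper} with the same $\nu$ and $a$, using one half of the sample for each stage. Clip the final estimator to $[F(0)-B,F(0)+B]$. Events of probability $O(1/n)$ then cost $O(1/n)=O(\eps^2)$.

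The kernel bound gives $\|f_j\|_\infty^2\le B$ and $\nu\mu_\nu\le B$. For a centered additive function $v$, independence of the coordinates gives
\[
\int f^2v^2\le3\|f\|_2^2\|v\|_2^2+\sum_j\int f_j^2v_j^2.
\]
Consequently
\begin{equation}\label{eq:second}
E[Y^2v(U)^2]\lesssim\|v\|_2^2.
\end{equation}

\emph{Selection.} If $a<1$, take $J=[p]$ as before. Suppose $a\ge1$. By (\ref{eq:level}), $\sqrt\nu\lesssim n\mu_\nu$. So $\nu\lesssim n^{2/3}$, and also $a\lesssim\log n$. On the first half of the sample, let
\[
W_j=n^{-1}\sum_{i\ne i'}Y_iY_{i'}K_\nu(U_{ij},U_{i'j}),\qquad J=\{j:W_j\ge C(\sqrt{\nu a}+a)\}.
\]
The responses are subexponential with bounded norm. With probability $1-O(1/n)$, they satisfy $y:=\sum_iY_i^2\lesssim n$ and $y_*:=\max_iY_i^2\lesssim\log^2n$.

An inactive column is independent of the responses, so conditionally on them $nW_j$ is a degenerate $U$-statistic. By the inequality of \cite{GLZ}, in the form of \cite[Theorem 3.4]{HR}, with conditional probability at least $1-Ce^{-a}$,
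\[
nW_j\lesssim y\sqrt{\nu a}+ya+\sqrt{yy_*\nu}\,a^{3/2}+y_*\nu a^2.
\]
The four coefficients bound, in order, the $L_2$ norm, the operator norm, the mixed $L_\infty(L_2)$ norm and the supremum norm of the array of kernels $Y_iY_{i'}K_\nu$. Since $a\nu\log^2n\lesssim n$, the right side is $\lesssim n(\sqrt{\nu a}+a)$. On the above event, the conditional mean of $|J|$ is therefore $O(m_a)$.

For an active column put $b_j=n\sum_{k\le\nu}\langle f_j,\psi_k\rangle^2$. Hoeffding's decomposition and (\ref{eq:second}) give $EW_j\asymp b_j$ and $\Var W_j\lesssim\nu+b_j$. Chebyshev's inequality yields (\ref{eq:bias}) as before.

\emph{Estimation.} Condition on $J$, and let $\theta$ be the coefficient vector of $f_V$. Use $N\sim\mathrm{Poisson}(\lambda)$ observations from the second half, where $\lambda=n/4$. The probability of running out of observations is exponentially small, so we may analyze an unlimited sample. Let $\mathbf e=(e_1,\dots,e_d)^\top$, $Z_i=Y_i\mathbf e(U_i)/\lambda$ and $\Sigma=E[Y^2\mathbf e(U)\mathbf e(U)^\top]/\lambda$. With $G$ as in the proof of Theorem \ref{thm:subspace}, define
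\[
\widehat G=\sum_{k\ge0}\ \sum_{i_1<\dots<i_k\le N}\nabla^kG(0)[Z_{i_1},\dots,Z_{i_k}].
\]
Applied to $e^{\langle t,\cdot\rangle}$ in place of $G$, this construction gives $\prod_{i\le N}(1+\langle t,Z_i\rangle)$, and
\[
E\prod_{i\le N}(1+\langle t,Z_i\rangle)(1+\langle t',Z_i\rangle)=\exp\big(\langle t+t',\theta\rangle+t^\top\Sigma t'\big).
\]
Comparing coefficients in $t$ and $t'$ shows that, for every polynomial $G$,
\[
E\widehat G=G(\theta),\qquad\Var\widehat G=\sum_{k\ge1}\frac1{k!}\big\langle\nabla^kG(\theta),\Sigma^{\otimes k}\nabla^kG(\theta)\big\rangle.
\]
These identities extend to our $G$ by dominated convergence. Indeed, its derivatives grow at most geometrically, and $\prod_{i\le N}(1+c|Z_i|)$ is square integrable for every $c$.

By (\ref{eq:second}), $\Sigma\preceq\sigma^2I$ with $\sigma^2=C/n$. The variance is thus at most (\ref{eq:var}). The rest of the proofs of Theorems \ref{thm:subspace} and \ref{thm:upper} applies unchanged.
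\end{proof}

\end{document}
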